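# On the price of state fusion in networked estimation: Lower bounds and matching topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a single time-scale networked estimator can be when each agent averages its neighbors' predictions with stochastic scalar weights and fuses at most $p$ scalar measurements per step. For systems of full structural rank, such averaging is known to replace the exchange of measurements as far as generic observability is concerned. We show that it cannot do so as far as accuracy is concerned. Let $J$ be the steady-state mean-square error of the worst agent, and let the system noise have covariance at least $\sigma^2I$.

*First*, if the system matrix $A$ has $m\ge2p$ eigenvalues of modulus at least one, and $h$ is the sum of their log-moduli, then
$$J\ge\frac{\sigma^2}{9\|A\|^4}\max\{h^2/p,\ m(m/p)^{1/3}\}$$
for every sensor placement and all deterministic, possibly time-varying, networks, weights and gains. Neither term can be improved in order.

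*Second*, we find the optimum for $N$ independent scalar states, one measured by each agent, over neighborhoods of size at most $p$, where $\log^2N\le p=o(N)$. It is asymptotic to $\sigma^2N\sqrt{N/p}$ for random walks. For exactly measured states with growth factor $a>1$, it is asymptotic to $\sigma^2(1-a^{-2})N^2/p$.

*Finally*, for these states and $p\ge N^c$ with fixed $c>0$, one negative weight per agent reduces the error to $O(N)$.

## I. Introduction

In networked estimation, each agent measures part of a dynamical system and must estimate all of it. Doostmohammadian and Khan [1] study this task for the Networked Kalman-type Estimator (NKE), in which agents communicate once per time-step. An agent performs *state fusion*, a convex combination of its neighbors' predictions, and *output fusion*, a correction based on their measurements. One message of [1] is that, when the system matrix has full structural rank ($S$-rank), state fusion over a sparse network without hierarchy recovers generic observability. That paper closes by proposing to optimize the weights so as to reduce the error.

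We determine how far such optimization can go, even when the topology and the gains are optimized too. Our benchmark is a decoupled version of the flock in [1]. It has $N$ independent scalar states with coefficients $a_j$, each measured by one agent. Every neighborhood contains at most $p$ agents, and $\kappa=N/p\to\infty$. The smallest worst-agent errors are as follows.

| Estimator | $\lvert a_j\rvert=1$ | $1<a_0\le\lvert a_j\rvert\le a$ |
|---|---|---|
| Centralized, noisy sensors | $\Theta(N)$ | $\Theta(N)$ |
| NKE | $\Theta(N\sqrt\kappa)$ for $p\ge10$ | $\Theta(N\kappa)$ for $p\ge\log^2N$ |
| NKE with one negative weight per agent | $\Theta(N\log N/\log p)$ for $p\ge10$ | $O(N)$ for $p\ge N^c$ |

Hence the NKE comes within a constant factor of the centralized filter only if some agent hears a constant fraction of the network. The last row shows that communication delay does not explain this loss. The cause is that a convex combination dilutes the corrections it merges. A correction made by a fraction $1/\kappa$ of the network either acts slowly or must be exaggerated, and exaggeration spoils the estimates of the agents that make it.

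Much of the later work concerns stability. Park and Martins [2], Wang and Morse [3], and Mitra and Sundaram [4] obtain stable observers under weak connectivity conditions, using augmented states or matrix weights; see [5], [6] for recent accounts. Regarding accuracy, Khan and Jadbabaie [7] give upper bounds under a two-norm condition, and Das and Moura [8] optimize gains on a given network. Error analyses are available for a scalar state seen by every agent [9], [10], and for a static parameter [11]. The coherence bounds of [12] concern lattices. We know of no earlier lower bound for the NKE that exceeds the delay bound and holds uniformly over topologies, weights and gains.

Several of our tools are borrowed. The log-determinant argument is modeled on data-rate theorems [13]. Finite-time averaging on de Bruijn graphs appears in [14]. Our delay lines play the role of a Smith predictor [15], and our negative weights subtract a common prior, as in decentralized data fusion [16].

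Sections II and III give the preliminaries and the problem, and Section IV proves two lemmas. Section V contains the lower bounds and Section VI the matching designs. Section VII gives an example, and Section VIII concludes.

## II. Background and Preliminaries

The system and the measurements of agents $i=1,\dots,N$ are
$$x_k=Ax_{k-1}+v_k\in\mathbb R^n,\qquad y^i_k=C_ix_k+r^i_k .$$
The noises are zero-mean, Gaussian and white. They are independent of each other and of the initial conditions, which have finite second moments. The covariance of $v_k$ is $V$.

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The last is the sum of the singular values, so $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_\omega$ is a coordinate vector. Logarithms are natural.

### B. De Bruijn graphs

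Let $b\ge3$ and $D\ge1$, and consider the $M=b^D$ words of length $D$ over $b$ letters. Put $Q_{\omega\omega'}=1/b$ if $\omega'$ arises from $\omega$ by deleting the first letter and appending any letter. Put $Q_{\omega\omega'}=0$ otherwise.

For $0\le t\le D$, each row of $Q^t$ has $b^t$ nonzero entries, all equal to $b^{-t}$. In particular, $Q^t=\mathbf 1\mathbf 1^\top/M$ for $t\ge D$. Therefore
$$\det(I-qQ)=1-q,\qquad (I-qQ)^{-1}=\sum_{t=0}^{D-1}q^tQ^t+\frac{q^D}{1-q}Q^D. \tag{1}$$

Call $\omega$ *free* if $(Q^t)_{\omega\omega}=0$ for $1\le t<D$. A word with $(Q^t)_{\omega\omega}\neq0$ has period $t$, and at most $b^t$ words do. So at least $M\big(1-\frac1{b-1}\big)$ words are free.

## III. Problem formulation

Let $\mathcal D_i$ consist of agent $i$ and the agents that send to it. The NKE of [1] is
$$\hat x^i_{k|k-1}=\sum_{j\in\mathcal D_i}w_{ij}A\hat x^j_{k-1},\qquad
\hat x^i_k=\hat x^i_{k|k-1}+K^i_k\sum_{j\in\mathcal D_i}C_j^\top\big(y^j_k-C_j\hat x^i_{k|k-1}\big). \tag{2}$$
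Here $W=(w_{ij})$ is stochastic: it is nonnegative and has unit row sums. Every agent is required to estimate the whole state, so we set $e^i_k=x_k-\hat x^i_k$ and study
$$J=\limsup_{k\to\infty}\ \max_i\ \mathbb E\|e^i_k\|^2 .$$
Our lower bounds cover a class larger than (2).

**Definition 1 (Rank-$p$ estimator).** This is an estimator of the form
$$\hat x^i_k=A\sum_jw_{ij}(k)\hat x^j_{k-1}+u^i_k,$$
where each $W(k)$ is deterministic and stochastic. The correction $u^i_k$ is any square-integrable function of the initial conditions and the noises up to time $k$. It lies in a deterministic subspace of dimension at most $p$, which may depend on $i$ and $k$.

**Remark 1.** The NKE is a rank-$p$ estimator whenever each matrix $\sum_{j\in\mathcal D_i}C_j^\top C_j$ has rank at most $p$. These are the diagonal blocks of $D_C$ in [1]. For scalar sensors, $|\mathcal D_i|\le p$ suffices. The same holds for the estimator of [7].

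**Definition 2 (Flock).** In the *flock*, $n=N$, $A=\operatorname{diag}(a_1,\dots,a_N)$ and $V=\sigma^2I$. Agent $j$ measures state $j$ with noise variance $\varrho^2\ge0$. We let $J^*(N,p)$ be the infimum of $J$ for (2) over all deterministic, possibly time-varying, networks with $|\mathcal D_i|\le p$, stochastic weights and gains.

When all $a_j\neq0$, the flock has full $S$-rank and every agent is Type-$\beta$ in the classification of [1]. It is thus a case in which [1] requires no exchange of measurements.

## IV. Our approach

### A. Assumptions

Throughout, we assume the following:

1. $V\succeq\sigma^2I$ with $\sigma>0$.
2. Communication is noiseless and takes place once per step.
3. In asymptotic statements, $\sigma$, $\varrho$ and the bounds on $|a_j|$ are fixed.

The lower bounds assume nothing about the matrices $C_i$ beyond Definition 1.

### B. Two lemmas

The first lemma replaces the random errors by matrices.

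**Lemma 1.** *Let $P\in\mathbb R^{m\times n}$ have orthonormal rows, and let $PA=BP$. Suppose a rank-$p$ estimator has $J<\sigma^2L$. After a shift of the time origin, for every $T$ there are matrices $E^i_k=[E^i_{k,1},\dots,E^i_{k,T}]$, $0\le k\le T$, with $m\times m$ blocks, such that $E^i_{k,s}=0$ for $s>k$ and $\|E^i_k\|_F^2\le L$. For $k\ge1$ they satisfy*
$$E^i_k=F^i_k-U^i_k,\qquad F^i_k=B\sum_jw_{ij}(k)E^j_{k-1}+\mathcal I_k,\qquad\operatorname{rank}U^i_k\le p. \tag{3}$$
*Here $\mathcal I_k$ has the identity in block $k$ and zeros elsewhere.*

*Proof.* Shift time so that $\mathbb E\|e^i_k\|^2\le\sigma^2L$ for all $i$ and $k\ge0$. Put
$$E^i_{k,s}=\mathbb E\big[Pe^i_k(Pv_s)^\top\big](PVP^\top)^{-1}.$$
This vanishes for $s>k$ by causality. The orthogonal projection of $Pe^i_k$ on the span of the entries of $Pv_1,\dots,Pv_T$ is $\sum_sE^i_{k,s}Pv_s$. Its mean square is at least $\sigma^2\|E^i_k\|_F^2$, which gives the norm bound.

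Now take the same covariances in
$$Pe^i_k=B\sum_jw_{ij}(k)Pe^j_{k-1}+Pv_k-Pu^i_k .$$
This gives (3), because every column of $U^i_k$ lies in the image under $P$ of the subspace containing $u^i_k$. ∎

Given $T$, let $\pi_T$ be the uniform distribution on the agents, and put $\pi_{k-1}^\top=\pi_k^\top W(k)$. These are probability vectors. For any quantities $X^j$,
$$\sum_i\pi_{k,i}\sum_jw_{ij}(k)X^j=\sum_j\pi_{k-1,j}X^j. \tag{4}$$

The response to a fresh noise sample starts at the identity and must be driven to zero. We measure its progress by its nuclear distance from the identity. Convex combinations cannot increase this distance on average. The next lemma says that a correction increases it quickly only at the cost of a large error.

**Lemma 2.** *Let $G,H\in\mathbb R^{m\times m}$ with $\operatorname{rank}(G-H)\le p$. There are $\xi,\zeta\ge0$ with $\xi^2+\zeta^2=\|G\|_F^2$ and*
$$\|G-I\|_*\le\|H-I\|_*+p+\sqrt p\,\zeta,\qquad \sqrt m\,\xi\ge m-p-\|H-I\|_* .$$

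*Proof.* Let $\Pi$ be the orthogonal projector on the range of $G-H$. Set $\zeta=\|\Pi G\|_F$ and $\xi=\|(I-\Pi)G\|_F$. Since $(I-\Pi)G=(I-\Pi)H$,
$$G-I=(I-\Pi)(H-I)-\Pi+\Pi G,\qquad I-\Pi=(I-\Pi)G-(I-\Pi)(H-I).$$
Take nuclear norms in both identities. ∎

## V. Limits of state fusion

### A. A sharp bound

For $\kappa>1$ and $a\ge1$, define
$$\Phi(\kappa,a)=\sup_{1/\kappa<\varepsilon<1}\ \frac{\big(1-(1-\varepsilon)^2/a^2\big)\big(1-\frac1{\kappa\varepsilon}\big)^2}{\varepsilon^2+(1-\varepsilon)^2/\kappa}.$$
As $\kappa\to\infty$, the choices $\varepsilon=\kappa^{-1/2}$ and $\varepsilon=\kappa^{-2/3}$ give, respectively,
$$\Phi(\kappa,1)\ge(1-o(1))\sqrt\kappa,\qquad\Phi(\kappa,a)\ge(1-o(1))(1-a^{-2})\kappa. \tag{5}$$

**Theorem 1.** *Let $P$ and $B$ be as in Lemma 1, with $m>p$ and all singular values of $B$ at least $a\ge1$. Then every rank-$p$ estimator satisfies*
$$J\ge\sigma^2m\,\Phi(m/p,a).$$
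*In particular, this holds if $A$ is normal and has $m>p$ eigenvalues of modulus at least $a$.*

*Proof.* Assume $J$ is finite, and apply Lemma 1 with any $L>J/\sigma^2$. Fix $\varepsilon\in(p/m,1)$ and put $\theta=1-\varepsilon$. Fix also a horizon $t_1$ and an index $1\le s\le T-t_1$. For $0\le t\le t_1$, let
$$G^i_t=B^{-t}E^i_{s+t,s},\qquad H^i_0=I,\qquad H^i_t=\sum_jw_{ij}(s+t)G^j_{t-1}\quad(t\ge1).$$
By (3), $\operatorname{rank}(G^i_t-H^i_t)\le p$.

Apply Lemma 2 to each pair $G^i_t,H^i_t$. Let $\xi_t$ and $\zeta_t$ be the root mean squares of the resulting numbers under $\pi_{s+t}$. Let $d_t$ be the mean of $\|G^i_t-I\|_*$ under $\pi_{s+t}$, and let $d_{-1}=0$. By nonnegativity of the weights and (4), the mean of $\|H^i_t-I\|_*$ is at most $d_{t-1}$. Hence
$$d_t\le d_{t-1}+p+\sqrt p\,\zeta_t,\qquad\sqrt m\,\xi_t\ge m-p-d_{t-1}. \tag{6}$$
Eliminating $d_{t-1}$ gives
$$\sqrt m\,\xi_t+\sqrt p\sum_{l<t}\zeta_l\ge m-(t+1)p .$$
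Multiply by $\varepsilon\theta^t$ and sum over $t$. Since $\varepsilon\sum_{t>l}\theta^t\le\theta^{l+1}$, we get
$$\sum_{t=0}^{t_1}\theta^t\big(\varepsilon\sqrt m\,\xi_t+\theta\sqrt p\,\zeta_t\big)\ \ge\ \Gamma:=\sum_{t=0}^{t_1}\varepsilon\theta^t\big(m-(t+1)p\big).$$

As $t_1\to\infty$, $\Gamma\to m-p/\varepsilon>0$. Take $t_1$ large enough that $\Gamma>0$. The inequality $\|B^tG\|_F\ge a^t\|G\|_F$ and Cauchy–Schwarz give
$$\sum_{t=0}^{t_1}\sum_i\pi_{s+t,i}\|E^i_{s+t,s}\|_F^2\ \ge\ \sum_{t=0}^{t_1}a^{2t}(\xi_t^2+\zeta_t^2)\ \ge\ \frac{\Gamma^2(1-\theta^2/a^2)}{\varepsilon^2m+\theta^2p}.$$
Sum over the $T-t_1$ values of $s$. The left sides add up to at most
$$\sum_{k=1}^T\sum_i\pi_{k,i}\|E^i_k\|_F^2\le TL .$$
Let $T\to\infty$, then $t_1\to\infty$, and then $L\downarrow J/\sigma^2$. The supremum over $\varepsilon$ gives the bound.

For normal $A$, let the rows of $P$ span the real invariant subspace of the stated eigenvalues. ∎

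With doubly stochastic weights, such as the Metropolis weights mentioned in [1], a few well-connected agents do not help.

**Corollary 1.** *Let the NKE use scalar sensors, doubly stochastic weights, and at most $\Lambda$ links at each time. Then Theorem 1 holds with $p=1+\Lambda/N$. It holds even if the maximum over agents in $J$ is replaced by their average.*

*Proof.* Every $\pi_k$ is now uniform, and the proof above uses only $\pi_k$-averages of the errors. Apply Lemma 2 with rank bound $|\mathcal D_i|$ at agent $i$. These bounds have mean at most $p$, so (6) follows by Cauchy–Schwarz. ∎

### B. Arbitrary system matrices

**Theorem 2.** *Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$ of modulus at least one, counted with multiplicity. Put $h=\sum_j\log|\lambda_j|$. If $m\ge2p$, then every rank-$p$ estimator satisfies*
$$J\ge\frac{\sigma^2}{9\|A\|^4}\max\Big\{\frac{h^2}p,\ m\Big(\frac mp\Big)^{1/3}\Big\}.$$

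*Proof.* Let the rows of $P$ be an orthonormal basis of the real invariant subspace of $A^\top$ belonging to these eigenvalues. Then $PA=BP$ with $\log|\det B|=h$. Put $\alpha=\|A\|$, so that $\alpha\ge1$ and $\|B\|\le\alpha$.

Assume $J$ is finite, and apply Lemma 1 with any $L>J/\sigma^2$. The block $E^i_{k,k}$ differs from $I$ by a matrix of rank at most $p$, so $L\ge m-p\ge m/2$. The two terms of $F^i_k$ in (3) occupy different blocks. Consequently,
$$\|F^i_k\|_F^2\le\alpha^2L+m\le3\alpha^2L,\qquad\|U^i_k\|_F\le3\alpha\sqrt L .$$

Let $\bar F_k$ and $\bar U_k$ be the averages under $\pi_k$, and put $\Sigma_k=\bar F_k\bar F_k^\top$. Then
$$\Sigma_k\succeq I,\qquad\operatorname{tr}\Sigma_k\le3\alpha^2L,\qquad\|B\bar U_k\|_*\le3\alpha^2\sqrt{pL}.$$
In particular, $\psi_k=\frac12\log\det\Sigma_k$ is bounded independently of $k$ and $T$. By (3) and (4), for $1\le k<T$,
$$X:=\bar F_{k+1}+B\bar U_k=B\bar F_k+\mathcal I_{k+1},\qquad XX^\top=B\Sigma_kB^\top+I .$$

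We bound $\frac12\log\det XX^\top$ from both sides. All $m$ singular values of $\Sigma_{k+1}^{-1/2}\bar F_{k+1}$ equal one. Applying $\log s\le s-1$ to the singular values of $\Sigma_{k+1}^{-1/2}X$ gives
$$\tfrac12\log\det XX^\top-\psi_{k+1}\le\|\Sigma_{k+1}^{-1/2}X\|_*-m\le3\alpha^2\sqrt{pL}.$$

For the other side, the eigenvalues $\mu_j$ of $B\Sigma_kB^\top$ have mean at most $3\alpha^4L/m$. The function $\log(1+1/\mu)$ is convex and decreasing, and $\log(1+x)\ge3x/4$ on $[0,2/3]$. Therefore
$$\tfrac12\log\det XX^\top=h+\psi_k+\tfrac12\sum_j\log(1+1/\mu_j)\ge h+\psi_k+\frac{m^2}{8\alpha^4L}.$$

Combine the two bounds, average over $k$, and let $T\to\infty$. The terms $\psi_k$ telescope, leaving
$$h+\frac{m^2}{8\alpha^4L}\le3\alpha^2\sqrt{pL}.$$
The first term yields $L\ge h^2/(9\alpha^4p)$. The second yields $L\ge m^{4/3}/(24^{2/3}\alpha^4p^{1/3})$, and $24^{2/3}<9$. ∎

### C. Dynamic gains

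Augmented states secure stability in [2]. With nonnegative weights, they do not remove the loss, however many are used.

**Proposition 1.** *Let $A=aI_n$ with $a\ge1$ and $n>p$, and let $W$ be constant and stochastic. Let each correction $u^i$ be the output of a causal linear time-invariant filter of any finite order. Suppose its input consists of at most $p$ fixed entries of the innovations $y^j_k-C_j\hat x^i_{k|k-1}$ or $y^j_{k-1}-C_j\hat x^i_{k-1}$. Then $J\ge\sigma^2n\,\Phi(n/p,a)$.*

*Proof.* Assume $J$ is finite. Let $\mathcal E^i(z)=\sum_{t\ge0}\mathcal E^i_tz^t$ be the transfer matrix from $v$ to $e^i$, with $z$ denoting delay. Then $\sum_t\|\mathcal E^i_t\|_F^2\le J/\sigma^2$.

The transfer matrix from $v$ to $u^i$ is
$$I+az\sum_jw_{ij}\mathcal E^j(z)-\mathcal E^i(z).$$
It is analytic in $|z|<1$. It factors through $p$ scalar signals, so its minors of order $p+1$ vanish identically.

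Take $\varepsilon\in(p/n,1)$ and $\theta=1-\varepsilon$. Put
$$G^i=\varepsilon\,\mathcal E^i(\theta/a),\qquad H^i=\varepsilon I+\theta\sum_jw_{ij}G^j .$$
Then $\operatorname{rank}(G^i-H^i)\le p$. Choose $i$ maximizing $d=\|G^i-I\|_*$, so that $\|H^i-I\|_*\le\theta d$. Lemma 2 gives $\varepsilon d\le p+\sqrt p\,\zeta$ and $\sqrt n\,\xi\ge n-p-\theta d$. Hence
$$\varepsilon\sqrt n\,\xi+\theta\sqrt p\,\zeta\ge\varepsilon n-p .$$
Two applications of Cauchy–Schwarz now give
$$\frac{(\varepsilon n-p)^2}{\varepsilon^2n+\theta^2p}\le\|G^i\|_F^2\le\frac{\varepsilon^2J}{\sigma^2(1-\theta^2/a^2)}.$$
Rearrange and take the supremum over $\varepsilon$. ∎

## VI. Design of the topology and the local gains

### A. Attaining the sharp bound

**Theorem 3.** *Consider the flock with all $|a_j|\le a$, where $a\ge1$, and let $\kappa=N/p\to\infty$. For large $\kappa$, there are a static network with $|\mathcal D_i|\le p$, constant stochastic weights, and constant gains whose error dynamics are Schur stable and satisfy the following.*

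1. *If $a=1$ and $p\ge10$, then $J=O(N\sqrt\kappa)$.*
2. *If $a=1$ and $p\ge\log^2N$, then $J\le(1+o(1))\sigma^2N\sqrt\kappa$.*
3. *If $a>1$ and $p\ge\log^2N$, then $J\le(1+o(1))\big(\sigma^2+(a^2-1)\varrho^2\big)(1-a^{-2})N\kappa$.*

*Proof.* We label $M=b^D$ *core* agents by words. Each state $j$ is assigned to one free word $\omega(j)$.

**Step 1: Sizes.** In case 1, take $b=3$, and let $M$ be the least power of $3$ with $M(p-4)/2\ge N$. Then $M\le\min\{N,10\kappa\}$. We can assign the states so that each free word receives at most $p-4$.

In cases 2 and 3, let $D\ge1$ be least with $\beta:=\kappa^{1/D}\le p^{3/4}$. We claim that $\beta/D\to\infty$. If $D\le2$, then $\beta\ge\sqrt\kappa$. If $D\ge3$, minimality gives $\beta>p^{1/2}\ge\log N$, while
$$D-1<\frac{4\log N}{3\log p}=o(\log N).$$
This proves the claim. Now let $b\ge3$ be least with
$$b^D\Big(1-\frac1{b-1}\Big)(p-b-D)\ge N .$$
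For any fixed $c>1$, the integer $\lceil c^{1/D}\beta\rceil$ has $D$th power $(c+o(1))\kappa$, and it eventually satisfies this inequality. Every solution has $b^D\ge\kappa$. Therefore
$$M=(1+o(1))\kappa,\qquad b\to\infty,\qquad b+D=o(p),\qquad MD=o(N).$$
We assign at most $p-b-D$ states to each free word.

**Step 2: Network and gains.** Agent $j$ sends to $\omega(j)$. Core agent $\omega$ uses the gain
$$K^\omega=\gamma M\sum_{j:\,\omega(j)=\omega}C_j^\top C_j,$$
where $\gamma=\kappa^{-1/2}$ if $a=1$, and $\gamma=1-a^{-2}$ if $a>1$. All other gains are zero.

If $a=1$, the core uses the weights $Q$.

If $a>1$, we attach to each core agent $\omega=(\omega,0)$ a delay line of further agents $(\omega,t)$, $1\le t\le D-2$. Put
$$\delta=\frac1{2a},\qquad\nu_t=\frac{\delta^{-t}}M,\qquad\nu=\sum_{t=0}^{D-2}\nu_t\le\frac{(2a)^D}M=o(1).$$
The weights are then as follows.

- For $t\ge1$, agent $(\omega,t)$ gives weight $\delta$ to $(\omega,t-1)$. It gives the core $1-\delta$ times row $\omega$ of $Q$.
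- Core agent $\omega$ gives weight $\nu_t$ to $(\omega,t)$ for $0\le t\le D-2$. In addition, it gives the core $1-\nu$ times row $\omega$ of $Q$.

In both cases, each remaining agent weights the core by some row of $Q$. By Step 1, there are enough agents, and $|\mathcal D_i|\le p$ for all $i$.

**Step 3: Transfer functions.** Let $R(z)=(I-zW)^{-1}$. Let $R_t$ be its block with rows $(\cdot,t)$ and core columns. For $a>1$, the equation $R=I+zWR$ gives
$$R_t=(\delta z)^tR_0+c_tQR_0,\qquad c_t(z)=(1-\delta)z\sum_{l=0}^{t-1}(\delta z)^l. \tag{7}$$
Its core rows then give $R_0=I+\eta R_0+\tilde qQR_0$, where
$$\eta(z)=\frac1M\sum_{t=1}^{D-1}z^t,\qquad\tilde q(z)=z\Big(1-\nu+\sum_{t=0}^{D-2}\nu_tc_t\Big).$$
For $a=1$, the same equation for $R_0$ holds with $\eta=0$ and $\tilde q=z$.

Put $q=\tilde q/(1-\eta)$. The non-core block of $W$ is nilpotent, so (1) and the Schur complement formula give
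$$R_0=\frac{(I-qQ)^{-1}}{1-\eta},\qquad\det(I-zW)=(1-\eta)^M(1-q). \tag{8}$$
On the core columns, the row of $R$ belonging to a remaining agent is a row of $zQR_0$.

The states decouple. Fix a state $j$, let $\omega=\omega(j)$, and put $\widehat W=(I-\gamma M\mathbf 1_\omega\mathbf 1_\omega^\top)W$. The vector $g_k$ of the agents' errors in state $j$ obeys
$$g_k=a_j\widehat Wg_{k-1}+\widehat W\mathbf 1\,v_{k,j}-\gamma M\mathbf 1_\omega\,r^j_k .$$
Since $\omega$ is free, (1) and (8) give
$$\chi:=(1-q)\big(1+\gamma M(R_{\omega\omega}-1)\big)=1-q+\gamma\,\frac{(1-q)M\eta+q^D}{1-\eta}. \tag{9}$$
The rank-one update formulas give $\det(I-z\widehat W)=(1-\eta)^M\chi$ and
$$\varphi_{i\omega}:=\gamma M\big[(I-z\widehat W)^{-1}\big]_{i\omega}=\gamma M\,\frac{1-q}\chi\,R_{i\omega}.$$
Moreover, $(I-z\widehat W)\mathbf 1=(1-z)\mathbf 1+z\gamma M\mathbf 1_\omega$. It follows that entry $i$ of $(I-z\widehat W)^{-1}\widehat W\mathbf 1$ equals $(1-\varphi_{i\omega})/(1-z)$.

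Suppose that $1-\eta$ and $\chi$ have no zeros in $|z|\le a$. Then $a_j\widehat W$ is Schur stable. Parseval's identity and $|a_j|\le a$ give
$$\lim_k\mathbb E\|e^i_k\|^2\le\Big\langle\sum_j\Big(\sigma^2\frac{|1-\varphi_{i\omega(j)}|^2}{|1-z|^2}+\varrho^2|\varphi_{i\omega(j)}|^2\Big)\Big\rangle, \tag{10}$$
where $\langle\cdot\rangle$ is the mean over the circle $|z|=a$. Each word occurs at most $p$ times among the $\omega(j)$.

**Step 4: The case $a=1$.** Here $\chi=\chi_0-\gamma(z-z^D)$, with $\chi_0=1-(1-\gamma)z$. On the unit disc,
$$|\chi_0|\ge\gamma,\qquad|1-z|\le2|\chi_0|,\qquad|z-z^D|\le D|1-z| .$$
Thus $|\chi|\ge(1-2\gamma D)|\chi_0|$. Since $D=O(\log\kappa)$, we have $\gamma D\to0$, so (10) applies.

By (1), $R_{i\omega}=S_{i\omega}+z^D/(M(1-z))$. Here row $i$ of $S$ is a row of $\sum_{t<D}z^tQ^t$, with the term $t=0$ omitted if $i$ is not a core agent. On the unit circle, this row has $\ell_1$-norm at most $D$ and Euclidean norm at most $\tau=(1-b^{-1/2})^{-1}$. Substitution gives
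$$\frac{1-\varphi_{i\omega}}{1-z}=\frac{1-\gamma MS_{i\omega}}\chi,\qquad\varphi_{i\omega}=\frac{\gamma M(1-z)S_{i\omega}+\gamma z^D}\chi .$$

Put $\mu=M/\kappa$, so that $p\gamma^2M^2=\mu^2N$. Both $(1-z)/\chi$ and $\gamma/\chi$ are uniformly bounded, so the $\varrho^2$ term of (10) is $O(N)$. Also $\langle|\chi_0|^{-2}\rangle=1/(\gamma(2-\gamma))$. Therefore
$$J\le\sigma^2N\,\frac{1+2\gamma D\mu+\mu^2\tau^2}{(1-2\gamma D)^2\,\gamma(2-\gamma)}+O(N).$$
In case 1, $\mu$ and $\tau$ are bounded. In case 2, both tend to one. This proves both cases.

**Step 5: The case $a>1$.** Since $b\to\infty$, we have $c^D=M^{o(1)}$ for every constant $c\ge1$. On $|z|\le a$ we have $|c_t|\le2a$. Hence $|\eta|$ and $|q-z|$ are at most $M^{-1+o(1)}$ there.

The same bound then holds for $|q^D-z^D|$, while $|M\eta|$ and $|q|^D$ are at most $M^{o(1)}$. Since $(1-z)M\eta+z^D=z$, equation (9) becomes
$$\chi=1-z/a^2+o(1)\qquad\text{uniformly on }|z|\le a .$$
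As $|1-z/a^2|\ge1-1/a$ on this disc, (10) applies.

Now let $|z|=a$. The rows of $Q^t$ have Euclidean norm $b^{-t/2}$ for $t\le D$. By (1) and (8), the rows of $R_0$ have norm at most $1+o(1)$, and those of $QR_0$ have norm $o(1)$. Together with (7), this gives
$$\sum_\omega|R_{i\omega}|^2\le1+o(1)\qquad\text{for every agent }i .$$
On this circle $|1-z|=a|1-z/a^2|$, so $|(1-q)/\chi|=a+o(1)$. Thus
$$\sum_j|\varphi_{i\omega(j)}|^2\le(1+o(1))\,p\,a^2\gamma^2M^2=(1+o(1))\,a^2\gamma^2N\kappa .$$
The same bound holds for $\sum_j|1-\varphi_{i\omega(j)}|^2$, by the triangle inequality and $N=o(N\kappa)$. Finally, $\langle|1-z|^{-2}\rangle=1/(a^2-1)$ and $a^2\gamma=a^2-1$. Substituting in (10) proves case 3. ∎

**Remark 2.** In [1], self-weights are positive. Our designs can meet this requirement. Mix $W$ with a small multiple of a stochastic matrix that is positive exactly on the links and self-loops. Schur stability persists, and $J$ changes arbitrarily little.

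### B. Sensor placement and the exponent $1/3$

Theorem 3 with $A=2I$ shows that the term $h^2/p$ in Theorem 2 has the right order. The other term has exponent $1/3$, whereas Theorem 1 gives $1/2$ for normal matrices. This difference is real. A sensor can be placed where a circulating signal is smallest, and exaggerated corrections are cheap there.

**Proposition 2.** *Let $p\ge10$, $\ell\ge8$ and $n=N=p\ell^3$. There is a matrix $A$ with $\|A\|\le2$ and all eigenvalues on the unit circle with the following property. For $V=\sigma^2I$, some placement of scalar sensors of noise variance $\varrho^2$ admits a constant NKE with $|\mathcal D_i|\le p$ and $J=O\big(N(N/p)^{1/3}\big)$.*

*Proof.* The system digraph consists of $p\ell^2$ disjoint cycles, each with positions $t=0,\dots,\ell-1$. Put
$$s_t=\min\{2^t,2^{\ell-t},\sqrt\ell\},$$
and give the edge from $t-1$ to $t$, modulo $\ell$, the coefficient $s_t/s_{t-1}$. Then $\|A\|\le2$, $A^\ell=I$, $s_0=1$ and $\sum_ts_t^{-2}\le3$. Position $0$ of each cycle is measured, each by a different agent.

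Take $b=8$, and let $M=8^D$ be least with $M(p-9)\ge p\ell^2$. Then $M\le80\ell^2\le N$ and $D\le\ell$. The core uses the weights $Q$, and every other agent weights the core by a row of $Q$. Send each measurement to one core agent, at most $p-9$ to each. That agent corrects the measured state with gain $M$.

Consider a cycle served by $\omega$. Divide the errors at position $t$ by $s_t$, and follow one vector of agents' errors as it travels around the cycle. At each step it is multiplied by $W$ and receives a common noise of variance $\sigma^2/s_t^2$. It is corrected once every $\ell$ steps.

All rows of $W^\ell$ are uniform on the core. So, after a transient, the vector equals $f\mathbf 1$ just before each correction, for some scalar $f$. The correction turns it into $f\mathbf 1-M(f+r)\mathbf 1_\omega$, where $r$ is the measurement noise. The core average of this vector is $-r$. Hence the next value of $f$ has mean square at most $\varrho^2+3\sigma^2$.

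It follows that agent $i$ has mean-square error $O\big(s_t^2(1+M^2(W^t)_{i\omega}^2)\big)$ at position $t$. Moreover, $\sum_\omega(W^t)_{i\omega}^2\le8^{-t}+1/M$. Summing over positions and cycles gives
$$J=O\Big(N\ell+pM^2\sum_t4^t8^{-t}+pM\ell^2\Big)=O(N\ell).\qquad∎$$

### C. Negative weights

**Theorem 4.** *Consider the flock with all $|a_j|\le a$, where $a\ge1$, and let $10\le p\le N/2$. Put $D=\lceil\log N/\log(p-2)\rceil-1$. There is a constant design of the form (2), with $|\mathcal D_i|\le p$, unit row sums, and at most one negative weight per agent, such that*
$$J\le Na^{4D}(2D\sigma^2+\varrho^2).$$
*If $|a_j|=a=1$ for all $j$, this is optimal up to a constant factor among all protocols with one exchange per step over deterministic networks with $|\mathcal D_i|\le p$.*

*Proof.* Put $b=p-2$. Form a tree with $\lceil N/b^{t+1}\rceil$ agents at level $t=0,\dots,D$ and at most $b$ children per agent. The single agent at level $D$ is the root. Reserve $D$ more agents as *references*, numbered $0,\dots,D-1$. This uses at most $N/7+2D+1\le N$ agents. They operate as follows.

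- The states are divided among the level-$0$ agents, at most $b$ to each. Such an agent gives weight one to the root and corrects its states with gain one.
- Reference $0$ gives weight one to the root. Reference $t\ge1$ gives weight one to reference $t-1$.
- An agent at level $t\ge1$ with $b'$ children gives weight one to each child and weight $1-b'$ to reference $t-1$.
- Every other agent gives weight one to the root.

Only level-$0$ agents have nonzero gains.

Let $\hat x$ be the root's estimate at time $k-1$, and let $y_k$ collect the measurements. At time $k+t$, reference $t$ holds $A^{t+1}\hat x$. By induction on $t$, a level-$t$ agent holds at that time
$$A^t\big(A\hat x+\Pi(y_k-A\hat x)\big),$$
where $\Pi$ is the coordinate projector on the states in its subtree. In particular, the root holds $A^Dy_k$ at time $k+D$.

After a transient, therefore, each agent's estimate of state $j$ at time $k$ is $a_j^ty^j_{k-t}$ for some $t\le2D$. This gives the upper bound.

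For optimality we use the usual counting argument. Let $t=\lfloor\log(N/2)/\log p\rfloor\ge1$. An estimate can depend on the last $t$ measurements of at most $p^t\le N/2$ agents. For each of the other states, the last $t$ noise samples are independent of that estimate. Hence $J\ge\sigma^2Nt/2$, and $t=\Omega(D)$. ∎

### D. Main result

We now collect the results for the flock.

**Theorem 5.** *Consider the flock with $\kappa=N/p\to\infty$.*

1. *Let all $|a_j|=1$. If $p\ge10$, then $J^*(N,p)=\Theta(N\sqrt\kappa)$. If $p\ge\log^2N$, then*
$$J^*(N,p)=(1+o(1))\,\sigma^2N\sqrt{N/p}.$$
2. *Let $1<a_0\le|a_j|\le a$ and $p\ge\log^2N$. Then $J^*(N,p)=\Theta(N\kappa)$. If also $a_0=a$ and $\varrho=0$, then*
$$J^*(N,p)=(1+o(1))\,\sigma^2(1-a^{-2})N^2/p.$$

*Static networks with constant weights and gains attain these rates. In either case, if $p\ge N^c$ for a fixed $c>0$, allowing one negative weight per agent gives $J=O(N)$.*

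*Proof.* The lower bounds follow from Remark 1, Theorem 1 with $P=I$, and (5). The upper bounds are Theorem 3. The last claim follows from Theorem 4, because $D$ is then bounded. ∎

**Remark 3.** For a flock with all $|a_j|\ge1$, Theorem 1 shows that an NKE with $J=O(N)$ needs an agent with $\Omega(N)$ neighbors, in effect a fusion center. With doubly stochastic weights it needs $\Omega(N^2)$ links, by Corollary 1. Up to a constant, this is the number needed to send every measurement to every agent.

## VII. Illustrative example

Take the flock with all $a_j=a$, $\varrho=0$ and $N=(p-2)^2$. Theorem 4 then has $D=1$. Its estimates are at most two steps old, so $J\le(1+a^2)\sigma^2N$. The table compares this with Theorem 1, evaluated at the stated $\varepsilon$. The last two columns give $J/(\sigma^2N)$.

| $N$ | $p$ | $a$ | $\varepsilon$ | Every design with stochastic weights | Design of Theorem 4 |
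|---|---|---|---|---|---|
| $10^4$ | 102 | 1 | 0.12 | $\ge8.4$ | $\le2$ |
| $10^4$ | 102 | 1.2 | 0.05 | $\ge20$ | $\le2.44$ |
| $10^6$ | 1002 | 1 | 0.033 | $\ge30$ | $\le2$ |
| $10^6$ | 1002 | 1.2 | 0.01 | $\ge238$ | $\le2.44$ |

Both columns allow the same neighborhood size, message size and memory per agent.

## VIII. Conclusion

Structural rank governs whether state fusion can stand in for output fusion in the observability conditions of [1]. Accuracy is limited by a different quantity: the number of modes on or outside the unit circle, relative to the number of measurements that one agent fuses. For nondegenerate system noise and bounded $\|A\|$, the worst agent's error per such mode grows at least polynomially in this ratio, whatever the stochastic weights and gains. For independent scalar states we found the optimal rates, and showed that dropping nonnegativity of the weights improves them sharply.

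Two questions remain for the exponentially unstable flock. For $p<\log^2N$, our lower bound holds but we have no matching design. With noisy measurements, our bounds agree in order but not in the leading constant. In addition, our designs limit only the incoming links of each agent and assume noiseless communication.
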